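\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbf R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\noin}{\noindent}
\newcommand{\QED}{{\hfill QED}\medskip}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Determinantal diameter bounds]
{Determinantal bounds for the diameter, given the covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
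How small can the range of a random vector be if its entire covariance
$\Sigma\ne0$ is prescribed? In Euclidean or separable Hilbert space, we show
the diameter $d$ of the range satisfies
\[
d^2\int_0^{1/(2\|\Sigma\|)}\det(I-2z\Sigma)\,dz\ \ge\ 1 .
\]
Equality holds precisely when the values of the vector are mutually equidistant
and the two likeliest are equally likely. This refines the variance bounds of
Popoviciu and of Lim and McCann.

We characterize the covariances for which this bound gives the least diameter,
and identify their minimizers. They include every covariance in the plane, an
open cone in each finite dimension, and the covariances of Brownian motion and
the Brownian bridge. For the others we determine the least squared diameter up
to a factor $7/6$. We also compute its high-dimensional limit for one spike plus
isotropic noise. This shows that in high dimensions the covariances compatible
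with a diameter bound form a non-convex set.
\end{abstract}
\maketitle

\noindent\emph{MSC2020 Classification 60E15, 52A40, 62H25, 47B10, 30C15}

\section{Introduction}

Our subject is the amount of room a random vector needs in order to have a
prescribed covariance. Let $H$ be $\R^n$ or a real separable Hilbert space, and
let $\mu$ be a Borel probability measure on $H$ whose support $\spt\mu$ has
diameter $d<\infty$. Its barycenter is $\bar x:=\int x\,d\mu(x)$, its covariance
is the non-negative trace class operator defined by
\[
\langle \Cov(\mu)h,h\rangle:=\int_H\langle x-\bar x,h\rangle^2\,d\mu(x),
\]
and its variance is $\Var(\mu)=\tr\Cov(\mu)$. On the line, Popoviciu's
inequality \cite{Popoviciu} reads $d^2\ge4\Var(\mu)$. Lim and McCann \cite{LM}
extended it to $\R^n$ as
\begin{equation}\label{LM}
d^2\ \ge\ \frac{2n+2}{n}\,\Var(\mu),
\end{equation}
and showed that for $d>0$ the only extremal measures are uniform on the
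vertices of a regular $n$-simplex.

These measures are isotropic, so \eqref{LM} is strict for every covariance which
is not a multiple of the identity. We ask what takes its place. That is, given a
non-negative trace class operator $\Sigma\neq0$, what is
\begin{equation}\label{D}
D(\Sigma):=\inf\big\{\diam[\spt\mu]^2\ \big|\ \Cov(\mu)=\Sigma\big\},
\end{equation}
and which measures attain it?

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma$,
and $r\le\infty$ their number. A centered measure with covariance $\Sigma$ lives
on the closure of the range of $\Sigma$, so $D(\Sigma)$ depends only on these
eigenvalues. They enter our first result through the determinant
\begin{equation}\label{q}
q(z):=\det(I-2z\Sigma)=\prod_k\Big(1-\frac z{c_k}\Big),
\qquad c_k:=\frac1{2\lambda_k},
\end{equation}
and the reciprocal of the area under its graph up to its first zero,
\begin{equation}\label{N}
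N(\Sigma):=\Big(\int_0^{c_1}q(z)\,dz\Big)^{-1}.
\end{equation}

\begin{definition}[Equilateral sets]
A subset of $H$ with at least two points is {\em equilateral}, with side $d$, if
any two of its points are at distance $d$. Such a set is at most countable. If
finite, it is the vertex set of a regular simplex.
\end{definition}

\begin{theorem}[A determinantal diameter bound and cases of equality]
\label{T:bound}
Let $\mu$ be a Borel probability measure on $H$ whose support has diameter
$0<d<\infty$. Then
\begin{equation}\label{bound}
d^2\ \ge\ N(\Cov(\mu)).
\end{equation}
Equality holds if and only if $\spt\mu$ is equilateral and the largest mass of
an atom of $\mu$ is shared by at least two atoms.
\end{theorem}

\begin{remark}[Specialization to isotropic measures]
If $\Sigma=\lambda I$ on $\R^n$ then $N(\Sigma)=(2n+2)\lambda$, so \eqref{bound}
coincides with \eqref{LM}. For every other $\Sigma$ on $\R^n$ it is strictly
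stronger; see \S\ref{S:LM}. Up to similarities, \eqref{LM} has a single
extremizer in $\R^n$, whereas \eqref{bound} has an $(n-1)$-parameter family.
\end{remark}

\subsection{When weighted simplices minimize diameter, given covariance}

Whether \eqref{bound} can be attained with a given covariance is decided by the
remaining lobes of the graph of $q$. Denote their areas by
\[
A_k:=\int_{c_k}^{c_{k+1}}|q(z)|\,dz\qquad(1\le k<r),
\]
and introduce the entire function
\begin{equation}\label{p}
p(z):=N(\Sigma)\int_z^{c_1}q(s)\,ds=1-N(\Sigma)\int_0^zq(s)\,ds .
\end{equation}

\begin{theorem}[Least diameters and their minimizers]\label{T:exact}
Let $\Sigma\ne0$ be non-negative and trace class. Then $D(\Sigma)=N(\Sigma)$ if
and only if
\begin{equation}\label{alt}
A_k-A_{k-1}+A_{k-2}-\cdots\pm A_1\ \ge\ 0\qquad\text{for all }1\le k<r .
\end{equation}
In this case $p(z)=\prod_{i\ge0}(1-w_iz)$ for positive numbers
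$2\lambda_1=w_0=w_1\ge w_2\ge\cdots$ with sum $N(\Sigma)$. The minimizer of
\eqref{D} then assigns the masses $w_i/N(\Sigma)$ to the points of an equilateral
set. It is unique up to translations and orthogonal maps commuting with
$\Sigma$.
\end{theorem}

Condition \eqref{alt} holds whenever $A_1\le A_2\le\cdots$. Here are some
instances.

\begin{corollary}[Applications to sample spectra]\label{C:samples}\

\noin(a) (Plane) If $r=2$ then
\[
D(\Sigma)=\frac{12\lambda_1^2}{3\lambda_1-\lambda_2}.
\]
The minimizer gives mass $\lambda_2/(3\lambda_1)$ to one vertex of an
equilateral triangle, and divides the rest equally between the other two.
\smallskip

\noin(b) (Space) If $r=3$ then
\[
D(\Sigma)\ \ge\
\frac{24\lambda_1^3}{6\lambda_1^2-2\lambda_1(\lambda_2+\lambda_3)+\lambda_2\lambda_3},
\]
with equality if and only if $2/\lambda_2\le1/\lambda_1+1/\lambda_3$.
\smallskip

\noin(c) (Geometric decay) If $\lambda_{k+1}\le\lambda_k/3$ for all
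$2\le k<r\le\infty$, then $D(\Sigma)=N(\Sigma)$.
\smallskip

\noin(d) (Brownian covariances) On $H=L^2[0,1]$, the covariance kernel
$\min(s,t)$ has $D=2/(\pi-2)$, and the kernel $\min(s,t)-st$ has $D=1/2$. In the
second case the masses of the minimizer are the numbers $4/(j\pi)^2$ with
$j=1,3,5,\ldots$, each taken twice.
\end{corollary}

\begin{remark}[The two leading principal variances]
Orthogonal projection does not increase diameter. By (a), in any dimension
$n\ge2$ the numbers $\lambda_1\ge\lambda_2\ge0$ are therefore the two largest
covariance eigenvalues of a measure with $d\le1$ if and only if
\[
\lambda_2\ \le\ 3\lambda_1(1-4\lambda_1).
\]
Applying \eqref{LM} to projections yields only $\lambda_1\le\frac14$ and
$\lambda_1+\lambda_2\le\frac13$.
\end{remark}

\subsection{The remaining spectra}

When \eqref{alt} fails we do not have a general formula for $D(\Sigma)$, even
for $r=3$. However, \eqref{bound} always gives the least diameter to within a
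factor $\sqrt{7/6}<1.081$.

\begin{theorem}[Dimension-free two-sided bounds]\label{T:two-sided}
For every non-negative trace class $\Sigma\ne0$ the infimum \eqref{D} is
attained, and
\begin{equation}\label{chain}
2\tr\Sigma+2\,\frac{\tr\Sigma^2}{\tr\Sigma}
\le N(\Sigma)\le D(\Sigma)\le 2\tr\Sigma+2\lambda_1\le\frac76N(\Sigma).
\end{equation}
\end{theorem}

Our last theorem treats a standard family for which \eqref{alt} fails, namely a
single spike accompanied by high-dimensional isotropic noise.

\begin{theorem}[Spiked covariances in high dimensions]\label{T:spike}
Fix $\lambda,\tau>0$ and let
$\Sigma_n(\lambda,\tau):=\diag(\lambda,\frac\tau n,\ldots,\frac\tau n)$ on
$\R^{1+n}$. As $n\to\infty$, $D(\Sigma_n(\lambda,\tau))$ converges to
\[
D_\infty(\lambda,\tau):=
\begin{cases}
4\lambda+4(\sqrt2-1)\tau&\text{if }\tau\le(2+\sqrt2)\lambda,\\[1mm]
2\tau^2/(\tau-\lambda)&\text{if }\tau\ge(2+\sqrt2)\lambda.
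\end{cases}
\]
\end{theorem}

\begin{remark}[Non-convexity, and the size of the gap]
The matrix $\Sigma_n(1,\frac12)$ is the average of $n$ matrices whose positive
eigenvalues are $1$ and $\frac12$. Each of these has $D=\frac{24}5$ by Corollary
\ref{C:samples}(a), while $D_\infty(1,\frac12)=2+2\sqrt2>\frac{24}5$. So in high
dimensions the set $\{\Cov(\mu)\mid\diam[\spt\mu]\le1\}$ is not convex, and no
family of linear inequalities describes it.

Also $1/N(\Sigma_n(1,1))\to\int_0^{1/2}(1-2z)e^{-2z}dz=1/(2e)$, while
$D_\infty(1,1)=4\sqrt2$. The supremum of $D/N$ therefore lies between
$2\sqrt2/e>1.04$ and $7/6$.
\end{remark}

\subsection{Epilog}

Inequality \eqref{LM} is equivalent to Jung's theorem \cite{Jung}, as shown in
\cite{LM,LM2}. For finitely many points of equal mass it goes back to
Witsenhausen \cite{Witsenhausen}. Pass \cite{Pass} extended the link between
variance and circumradius to metric spaces. In Euclidean space these bounds see
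only the trace of the covariance. Abramson and Goldstein \cite{AG} showed that
$n+1$ equally weighted points in $\R^n$ have non-zero isotropic covariance
exactly when they are equilateral. We know of no earlier study of \eqref{D} for
anisotropic $\Sigma$.

Several of our ingredients are classical. Recovering inner products from
squared distances is Schoenberg's device \cite{Schoenberg}. Generating functions
for walks are routinely written as ratios of determinants in algebraic graph
theory \cite[Ch.~4]{Godsil}. The case $m=1$ of \eqref{gamma} below is the degree
two argument familiar from spherical codes \cite{DGS}. On a finite equilateral
set the covariance is a multiple of that of a multinomial trial, whose spectrum
is known \cite{Watson,WN}. For such sets Lemma \ref{L:equilateral} restates this
knowledge, in a form resembling the description of critical points of
polynomials by compressions \cite{Pereira}. For polynomials, it is also
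classical that alternating critical values detect real zeros.

\subsection{Plan of the paper}

Section \ref{S:walks} proves Theorem \ref{T:bound} by comparing open and closed
walks on $\spt\mu$. Section \ref{S:zeros} builds measures from the zeros of $p$,
and proves Theorems \ref{T:two-sided} and \ref{T:exact} and Corollary
\ref{C:samples}, before recovering \eqref{LM}. Section \ref{S:spike} proves
Theorem \ref{T:spike}.

\section{Open walks outweigh closed walks}\label{S:walks}

Translate $\mu$ so that $\bar x=0$, and write $\Sigma=\Cov(\mu)$. The diameter
constraint says that the kernel
\[
K(x,y):=d^2-|x-y|^2
\]
is non-negative on $\spt\mu\times\spt\mu$. We also write $K$ for the
self-adjoint integral operator it defines on $L^2(\mu)$. Let $\kappa:=\|K\|$,
and let $\one\in L^2(\mu)$ be the constant function.

The idea is to give a walk $x_0,\ldots,x_m$ the weight
$K(x_0,x_1)\cdots K(x_{m-1},x_m)$. Closing the walk multiplies its weight by
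$K(x_m,x_0)\le d^2$. Open walks turn out to generate $q$, and closed walks the
derivative of $\det(I-zK)$. The result is a differential inequality, which we
integrate.

We use the following facts about Fredholm determinants \cite[Ch.~3]{Simon}. If
$B$ is trace class, $\det(I-zB)$ is the entire function $\prod_j(1-z\beta_j)$,
where the $\beta_j$ are the eigenvalues of $B$. The determinant is
multiplicative, and $\det(I+BC)=\det(I+CB)$ for bounded $C$.

\begin{proposition}[A differential identity]\label{P:identity}
The operator $K$ is trace class, and $\kappa$ is one of its eigenvalues. The
compression of $K$ to $\one^\perp$ is non-negative, with positive eigenvalues
$2\lambda_k$. In particular $2\lambda_1\le\kappa$. For $|z|<1/\kappa$, the
function $f(z):=\det(I-zK)$ satisfies
\begin{equation}\label{identity}
d^2q(z)+f'(z)=f(z)\sum_{m\ge1}\gamma_mz^m,
\end{equation}
where
\begin{equation}\label{gamma}
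\gamma_m:=\int K(x_0,x_1)\cdots K(x_{m-1},x_m)\,|x_m-x_0|^2\,
d\mu^{\otimes(m+1)}\ \ge\ 0 .
\end{equation}
\end{proposition}

\noin{\bf Proof.} Define $T:H\to L^2(\mu)$ by $(Th)(x):=\langle h,x\rangle$.
Then $T^*T=\Sigma$. Hence $TT^*$, whose kernel is $\langle x,y\rangle$, is trace
class with positive eigenvalues $\lambda_k$. Setting $u(x):=\frac12d^2-|x|^2$
gives
\[
K(x,y)=2\langle x,y\rangle+u(x)+u(y).
\]
So $K$ differs from $2TT^*$ by an operator of rank at most two, and
\begin{equation}\label{trace}
\tr K=2\tr\Sigma+2\int u\,d\mu=d^2 .
\end{equation}
Since the kernel is non-negative,
$|\langle Kg,g\rangle|\le\langle K|g|,|g|\rangle$ for all $g\in L^2(\mu)$. The
largest eigenvalue of $K$ therefore equals its norm $\kappa$.

Let $P$ be the orthogonal projection onto $\one^\perp$. Because $\bar x=0$ we
have $PT=T$, and so $PKP=2TT^*$. This proves the assertion about the
compression, and yields
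\[
q(z)=\det(I-zPKP)=\det(I-zKP).
\]
Now $I-zKP$ is the sum of $I-zK$ and the rank one operator
$g\mapsto z\langle g,\one\rangle K\one$. For $|z|<1/\kappa$ we may factor out
$I-zK$ to find
\begin{equation}\label{open}
q(z)=f(z)\big(1+z\langle(I-zK)^{-1}K\one,\one\rangle\big)
=f(z)\sum_{m\ge0}z^m\langle K^m\one,\one\rangle .
\end{equation}
Logarithmic differentiation of the product formula for $f$ gives
\begin{equation}\label{closed}
-f'(z)=f(z)\sum_{m\ge0}z^m\tr K^{m+1}.
\end{equation}
Subtract \eqref{closed} from $d^2$ times \eqref{open}. The terms with $m=0$
cancel by \eqref{trace}. For $m\ge1$, the trace of the product of the
Hilbert--Schmidt operators $K^m$ and $K$ is the integral of the product of their
kernels. Hence $d^2\langle K^m\one,\one\rangle-\tr K^{m+1}$ equals
\[
\int K(x_0,x_1)\cdots K(x_{m-1},x_m)\,\big(d^2-K(x_m,x_0)\big)\,
d\mu^{\otimes(m+1)},
\]
which is $\gamma_m$. \QED

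\begin{lemma}[Covariances of equilateral measures]\label{L:equilateral}
Let $w_0\ge w_1\ge\cdots$ be a finite or infinite list of at least two positive
numbers, with sum $d^2<\infty$. Let $\mu$ assign the masses $w_i/d^2$ to the
points $y_i$ of an equilateral set with side $d$. Then
\begin{equation}\label{derivative}
d^2\det\big(I-2z\Cov(\mu)\big)=-\frac{\partial}{\partial z}\prod_i(1-w_iz).
\end{equation}
The positive eigenvalues $\lambda_k$ of $\Cov(\mu)$ correspond to the indices
$k\ge1$ of the list, and
\begin{equation}\label{interlace}
w_{k-1}\ge2\lambda_k\ge w_k .
\end{equation}
Moreover $\kappa=w_0$, and $2\lambda_1=\kappa$ if and only if $w_0=w_1$.
\end{lemma}

Such a measure exists for every list: take $y_i=d\,e_i/\sqrt2$, with $e_i$
orthonormal in $\ell^2$.
\medskip

\noin{\bf Proof.} The kernel $K$ vanishes off the diagonal of
$\spt\mu\times\spt\mu$. Thus every $\gamma_m$ is zero, and
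$(Kg)(y_i)=w_ig(y_i)$. So $\kappa=w_0$ and $f(z)=\prod_i(1-w_iz)$, and
\eqref{derivative} follows from \eqref{identity} by analytic continuation. The
min-max principle for a compression to a hyperplane gives \eqref{interlace}.

If $w_0=w_1$ then $2\lambda_1=w_0$ by \eqref{interlace}. Conversely, if
$2\lambda_1=w_0$ then some unit vector $g\perp\one$ has
$\langle Kg,g\rangle=w_0$. This $g$ vanishes wherever $w_i<w_0$. Having mean
zero, it is non-zero at two or more points, so $w_1=w_0$. \QED

\noin{\bf Proof of Theorem \ref{T:bound}:} By Proposition \ref{P:identity}, the
function $f$ is positive on $[0,1/\kappa)$, with $f(0)=1$ and $f(1/\kappa)=0$.
Also $1/\kappa\le c_1$, and $q$ is positive on $[0,c_1)$. Integrating
\eqref{identity} gives
\begin{equation}\label{deficit}
\frac{d^2}{N(\Sigma)}-1
=\sum_{m\ge1}\gamma_m\int_0^{1/\kappa}z^mf(z)\,dz
+d^2\int_{1/\kappa}^{c_1}q(z)\,dz .
\end{equation}
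Every term on the right is non-negative, which proves \eqref{bound}.

If equality holds then $\gamma_1=0$. The continuous non-negative function
$(d^2-|x-y|^2)|x-y|^2$ then vanishes on $\spt\mu\times\spt\mu$, so $\spt\mu$ is
equilateral. Suppose now that $\spt\mu$ is equilateral. Its points are isolated,
hence atoms, and all $\gamma_m$ vanish. By \eqref{deficit}, equality holds if
and only if $c_1=1/\kappa$. By Lemma \ref{L:equilateral}, this means that the
two largest masses agree. \QED

\section{Least diameters and real zeros}\label{S:zeros}

We start with Theorem \ref{T:two-sided}, since the existence of minimizers is
needed for Theorem \ref{T:exact}.
\medskip

\noin{\bf Proof of Theorem \ref{T:two-sided}:} We take the inequalities in
\eqref{chain} from left to right. Let $t:=\tr\Sigma$ and
$b:=\tr\Sigma^2/t\le\lambda_1$. Jensen's inequality with weights $\lambda_k/t$
gives $\tr\Sigma^m\ge tb^{m-1}$ for $m\ge1$. For $0\le z<c_1$ it follows that
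\[
\log q(z)=-\sum_{m\ge1}\frac{(2z)^m}m\tr\Sigma^m\le\frac tb\log(1-2bz).
\]
Hence $1/N(\Sigma)\le\int_0^{1/(2b)}(1-2bz)^{t/b}dz=1/(2t+2b)$. This is the
first inequality, and the second is Theorem \ref{T:bound}.

For the third, apply Lemma \ref{L:equilateral} to the list $w_0:=2\lambda_1$ and
$w_k:=2\lambda_k$ for $k\ge1$. The resulting measure has squared diameter
$2t+2\lambda_1$. By \eqref{interlace}, its covariance eigenvalues satisfy
$\lambda_k'\ge\lambda_k$. Center it, and push it forward by the linear
contraction which multiplies the $k$-th eigenvector by
$(\lambda_k/\lambda_k')^{1/2}$. This produces the eigenvalues $\lambda_k$
without increasing the diameter.

For the fourth, scale so that $\lambda_1=1$ and put $\tau:=t-1$. If $\tau=0$
then $N(\Sigma)=4=2t+2\lambda_1$. Otherwise we use
$q(s/2)\le(1-s)e^{-\tau s}$ on $[0,1]$ to get
\[
\frac{2t+2\lambda_1}{N(\Sigma)}\le(2+\tau)\int_0^1(1-s)e^{-\tau s}ds
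=\frac{(2+\tau)(\tau-1+e^{-\tau})}{\tau^2}.
\]
The right side is at most $7/6$ if and only if
$(\tau^2-6\tau+12)e^\tau\ge12+6\tau$. This holds because
\[
(\tau^2-6\tau+12)e^\tau=\sum_{m\ge0}(m-3)(m-4)\frac{\tau^m}{m!}
\]
has non-negative coefficients and begins with $12+6\tau$.

Finally, let $\mu_j$ be a minimizing sequence of centered measures for
\eqref{D}. They are supported in a fixed closed ball of the closure of the
range of $\Sigma$, so they are tight if $r<\infty$. If $r=\infty$, let $x^{(k)}$
denote coordinates in an eigenbasis, and choose positive $a_k\to\infty$ with
$\sum a_k\lambda_k<\infty$. The function $\sum a_k(x^{(k)})^2$ has compact
sublevel sets and the same finite integral against each $\mu_j$, so again the
sequence is tight. Let $\mu$ be a weak limit of a subsequence. As the supports
are uniformly bounded, $\mu$ is centered with covariance $\Sigma$. Each point of
$\spt\mu$ is a limit of points of $\spt\mu_j$ along the subsequence, so
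$\diam[\spt\mu]^2\le D(\Sigma)$. \QED

Since $q$ has sign $(-1)^j$ on $(c_j,c_{j+1})$, definition \eqref{p} gives
$p(c_1)=0$ and
\[
(-1)^{k+1}p(c_{k+1})=N(\Sigma)\,(A_k-A_{k-1}+\cdots\pm A_1).
\]
Thus \eqref{alt} says that the critical values of $p$ alternate in sign:
\begin{equation}\label{signs}
(-1)^kp(c_k)\ge0\qquad\text{for every zero $c_k$ of $q$.}
\end{equation}

To treat $r=\infty$, recall that an entire function $g$ has {\em type zero} if
$\log^+|g(z)|=o(|z|)$ as $|z|\to\infty$. Products $\prod(1-a_iz)$ with
$\sum|a_i|<\infty$ have type zero, and so do their antiderivatives. By the
Phragm\'en--Lindel\"of principle, a function of type zero which is bounded on a
line is constant \cite[Ch.~6]{Boas}.

\begin{lemma}[Alternating critical values force real zeros]\label{L:zeros}
If \eqref{signs} holds, then $p(z)=\prod_i(1-w_iz)$ for positive numbers $w_i$
with sum $N(\Sigma)$.
\end{lemma}

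\noin{\bf Proof.} Write $N=N(\Sigma)$. Set $\zeta_0:=c_1$, and for $1\le k<r$
use \eqref{signs} to choose a zero $\zeta_k\in[c_k,c_{k+1}]$ of $p$. A number
which occurs $j$ times among the $\zeta_k$ occurs at least $j-1$ times among the
$c_k$. Since $p'=-Nq$, it is a zero of $p$ of order at least $j$. Also
$\sum1/\zeta_k<\infty$. Therefore
\[
\Pi(z):=\prod_{0\le k<r}\Big(1-\frac z{\zeta_k}\Big)
\qquad\text{and}\qquad g:=p/\Pi
\]
are entire, with $\Pi(0)=g(0)=1$. We claim $g$ is affine. For $r<\infty$ this
follows by comparing degrees.

Let $r=\infty$. Jensen's formula shows that the mean of $\log^-|\Pi|$ over the
circle $|z|=R$ is at most the mean of $\log^+|\Pi|$. Since $p$ and $\Pi$ have
type zero, the mean of $\log^+|g|$ over this circle is $o(R)$. By Poisson's
inequality, the subharmonic function $\log^+|g|$ is at most three times this
mean on $|z|\le R/2$. So $g$ has type zero.

For real $y$, the inequalities $\zeta_k\le c_{k+1}$ give
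$|\Pi(iy)|\ge|q(iy)|\ge1$. As $|q(iy)|$ increases with $|y|$, \eqref{p} gives
$|p(iy)|\le1+N|y|\,|q(iy)|$. Hence $|g(iy)|\le1+N|y|$. The function $(g(z)-1)/z$
thus has type zero and is bounded on the imaginary axis. It is therefore
constant, as claimed.

In either case $g(z)=1-wz$ with $w$ real. Since $p\ge1$ on the negative axis,
$w\ge0$. The required list consists of the numbers $1/\zeta_k$, together with
$w$ if $w>0$. Its sum is $-p'(0)=N$. \QED

\noin{\bf Proof of Theorem \ref{T:exact}:} Write $N=N(\Sigma)$. Assume
\eqref{alt}, and arrange the numbers from Lemma \ref{L:zeros} in decreasing
order. The function $p$ is positive on $[0,c_1)$ and has a multiple zero at
$c_1$, so $w_0=w_1=2\lambda_1$. By \eqref{derivative}, the associated
equilateral measure has squared diameter $N$, and its covariance has
determinant function $-p'/N=q$. This covariance thus has the same positive
eigenvalues as $\Sigma$. So $D(\Sigma)\le N$, and equality follows from Theorem
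\ref{T:bound}.

Conversely, assume $D(\Sigma)=N$ and let $\mu$ be any minimizer; one exists by
Theorem \ref{T:two-sided}. By Theorem \ref{T:bound} its support is equilateral,
with side $\sqrt N$. Write its masses in decreasing order as $w_i/N$. By
\eqref{derivative}, the product $\prod_i(1-w_iz)$ has the same derivative as
$p$. Both equal $1$ at the origin, so they coincide. At $z=c_k$,
\eqref{interlace} shows that the $k$ factors with $i<k$ are non-positive and
the others non-negative. This gives \eqref{signs}, hence \eqref{alt}.

The last paragraph also shows that $p$ determines the masses of every
minimizer. Given two centered minimizers, a mass preserving bijection between
their supports preserves distances. It therefore extends to an affine isometry
between their closed affine hulls, each of which is the closure of the range of
$\Sigma$. This isometry fixes the common barycenter and preserves the
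covariance, so it is linear and commutes with $\Sigma$. Extend it by the
identity on the kernel of $\Sigma$. \QED

\noin{\bf Proof of Corollary \ref{C:samples}:} The values of $N(\Sigma)$ in (a)
and (b) come from
\[
\int_0^1(1-s)(1-\alpha s)(1-\beta s)\,ds
=\frac12-\frac{\alpha+\beta}6+\frac{\alpha\beta}{12}.
\]

(a) Condition \eqref{alt} reads $A_1\ge0$, so it always holds. The polynomial
$p$ is cubic, and two of the three masses equal
$2\lambda_1/N(\Sigma)=\frac12-\lambda_2/(6\lambda_1)$.

(b) The only non-trivial requirement in \eqref{alt} is the non-negativity of
\[
A_2-A_1=\int_{c_1}^{c_3}q(z)\,dz
=\frac{(c_3-c_1)^3(c_1+c_3-2c_2)}{12\,c_1c_2c_3}.
\]

(c) We show $A_{k-1}\le A_k$ for $2\le k<r$. We may assume $c_{k-1}<c_k$. Let
$0<s<c_k-c_{k-1}$. Then $c_k+s<2c_k<c_{k+1}$, and
\[
\frac12\log\frac{|q(c_k+s)|}{|q(c_k-s)|}
=\sum_{j<k}\artanh\frac s{c_k-c_j}-\sum_{j>k}\artanh\frac s{c_j-c_k}.
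\]
The first sum is at least $\artanh(s/c_k)$. In the second,
$c_{k+i}-c_k\ge(3^i-1)c_k\ge2^ic_k$. Convexity of $\artanh$ on $[0,1)$ thus
bounds the second sum by $\sum_{i\ge1}2^{-i}\artanh(s/c_k)=\artanh(s/c_k)$.
Hence $|q(c_k+s)|\ge|q(c_k-s)|$, and integrating in $s$ gives the claim.

(d) The two kernels have the well known eigenvalues $((k-\frac12)\pi)^{-2}$ and
$(k\pi)^{-2}$. Substitute $z=s^2/2$. In the first case $q\,dz=s\cos s\,ds$, so
$A_k=2k\pi$ and $1/N=\frac\pi2-1$. In the second $q\,dz=\sin s\,ds$, so $A_k=2$
and $1/N=2$. Both sequences $A_k$ are non-decreasing. In the second case
$p=\cos^2(s/2)$, which has double zeros at $z=(j\pi)^2/2$ for odd $j$. \QED

\subsection{Recovering the isodiametric variance bound}\label{S:LM}

Let $\mu$ be a probability measure on $\R^n$ with covariance $\Sigma\ne0$ and
support of diameter $d$. By \eqref{chain} and the Cauchy--Schwarz inequality,
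\[
d^2\ge N(\Sigma)\ge2\tr\Sigma+2\,\frac{\tr\Sigma^2}{\tr\Sigma}
\ge\frac{2n+2}n\tr\Sigma .
\]
This is \eqref{LM}. The last inequality is strict unless $\Sigma=\lambda I$, in
which case $p(z)=(1-2\lambda z)^{n+1}$ and all $A_k$ vanish. Theorem
\ref{T:exact} then identifies the extremizers as $n+1$ equal masses on an
equilateral set, in agreement with \cite{LM}.

\section{One spike in high-dimensional noise}\label{S:spike}

In high dimensions, two independent samples of isotropic noise are almost
orthogonal. A point of $\R\times\R^n$ then matters only through its first
coordinate $y$ and the squared length $\rho$ of the rest. The next proposition
treats the resulting planar problem.

\begin{proposition}[Tension between spike and noise]\label{P:tension}
Let $\nu$ be a probability measure on $\R\times[0,\infty)$ with
$\int y\,d\nu=0$, $\int y^2d\nu=\lambda>0$ and $\int\rho\,d\nu=\tau>0$. Suppose
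\begin{equation}\label{marked}
(y-y')^2+\rho+\rho'\le d^2\qquad\text{for all }(y,\rho),(y',\rho')\in\spt\nu .
\end{equation}
Then $d^2\ge D_\infty(\lambda,\tau)$.
\end{proposition}

\noin{\bf Proof.} By scaling we may take $d=1$. Choosing equal points in
\eqref{marked} shows $\rho\le\frac12$ on $\spt\nu$. Fix $a\in[1,1+\sqrt2]$ and
set $R:=(1+a)^2/(8a)$. Then $R-\frac12=(a-1)^2/(8a)\ge0$ and $4R\ge a$. To each
$(y,\rho)\in\spt\nu$ attach the interval
\[
\{c\in\R\mid a(y-c)^2+\rho\le R\},
\]
which has center $y$ and radius $\sqrt{(R-\rho)/a}$. By \eqref{marked}, two such
intervals meet provided
\[
G(\rho,\rho'):=\big(\sqrt{R-\rho}+\sqrt{R-\rho'}\big)^2-a(1-\rho-\rho')\ge0 .
\]
On $[0,\frac12]^2$ the function $G$ is concave, being an affine function plus
twice a geometric mean. Since $\sqrt R+\sqrt{R-1/2}=\sqrt{a/2}$, its values at
the four corners are $4R-a$, $0$, $0$ and $4R-2$. So $G\ge0$ on the square.

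Compact intervals which meet pairwise have a common point $c$. Therefore
\[
a\lambda+\tau\le\int\big(a(y-c)^2+\rho\big)\,d\nu\le\frac{(1+a)^2}{8a}.
\]
For $a=1+\sqrt2$ this reads $4\lambda+4(\sqrt2-1)\tau\le1$. If
$\tau\ge(2+\sqrt2)\lambda$, then $a=\tau/(\tau-2\lambda)$ lies in
$[1,1+\sqrt2]$ and gives $2\tau^2/(\tau-\lambda)\le1$. \QED

\noin{\bf Proof of Theorem \ref{T:spike}:} We first show
\begin{equation}\label{upper}
D(\Sigma_n(\lambda,\tau))\le\Big(1+\frac1n\Big)D_\infty(\lambda,\tau).
\end{equation}
Let $v_0,\ldots,v_n\in\R^n$ be the vertices of a centered regular simplex with
$|v_i|^2=\frac12$. The squared distances among the points
\[
(0,0),\qquad(1,0),\qquad(1/\sqrt2,v_i)\quad(0\le i\le n)
\]
of $\R\times\R^n$ are $1$, $2-\sqrt2$ and $1+\frac1n$. Given $0<\theta<1$,
divide mass $\theta$ equally among the last $n+1$ points. Put mass
$(\frac12-\theta/\sqrt2)_+$ at $(1,0)$ and the rest, which is positive, at the
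origin. The covariance of this measure is $\Sigma_n(\lambda',\tau')$, where
\[
\tau'=\frac\theta2,\qquad
\lambda'=\begin{cases}
\frac14-(\sqrt2-1)\frac\theta2&\text{if }\theta\le1/\sqrt2,\\[1mm]
\frac12\theta(1-\theta)&\text{if }\theta\ge1/\sqrt2 .
\end{cases}
\]
The ratio $\tau'/\lambda'$ increases continuously from $0$ to $\infty$, and
equals $2+\sqrt2$ at $\theta=1/\sqrt2$. In both ranges
$D_\infty(\lambda',\tau')=1$. Choosing $\theta$ so that
$\tau'/\lambda'=\tau/\lambda$ and dilating yields \eqref{upper}.

For the reverse inequality, let $(Y_n,Z_n)\in\R\times\R^n$ be a centered random
vector whose law minimizes \eqref{D} for $\Sigma_n(\lambda,\tau)$. Let $d_n$ be
the diameter of its support, and $\nu_n$ the law of $(Y_n,|Z_n|^2)$. By
\eqref{upper}, the $\nu_n$ are supported in a fixed compact set. Pass to a
subsequence along which $d_n$ tends to its lower limit $d$, and $\nu_n$
converges weakly to some $\nu$. Then $\nu$ has the moments required in
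Proposition \ref{P:tension}.

For an independent copy $(Y_n',Z_n')$ we have
${\bf E}\langle Z_n,Z_n'\rangle^2=\tau^2/n$. Moreover, almost surely
\[
(Y_n-Y_n')^2+|Z_n|^2+|Z_n'|^2-d_n^2\le2\langle Z_n,Z_n'\rangle .
\]
Taking expectations of positive parts and passing to the limit gives
\[
\iint\big((y-y')^2+\rho+\rho'-d^2\big)_+\,d\nu(y,\rho)\,d\nu(y',\rho')=0 .
\]
The integrand is continuous, so \eqref{marked} holds on all of
$\spt\nu\times\spt\nu$. Proposition \ref{P:tension} gives
$d^2\ge D_\infty(\lambda,\tau)$. Together with \eqref{upper}, this proves the
theorem. \QED

\end{document}
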